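\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,booktabs,float}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathbbm{i}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
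\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{Trading Scan Positions for Detector Pixels:\\ Optimally Conditioned Near-field Ptychographic Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ptychography a specimen is moved across a structured illumination, or mask, and a detector records an intensity pattern at each position. In Near-Field Ptychography (NFP) each pattern is the squared modulus of the masked specimen convolved with a Point Spread Function (PSF). The size of an experiment is governed by two numbers: how many scan positions are visited, and how many detector pixels are read.

We prove that, for a suitably designed PSF and mask, only the product of these numbers matters. Let the specimen have length $d=MB$, with $B$ at least polylogarithmic in $d$. Then $O(M)$ positions and $B$ pixels suffice, and so do $B$ positions and $O(M)$ pixels. The resulting $O(d)$ measurements have a condition number, over all specimens, arbitrarily close to $2/\sqrt{4-\pi}$, a value that no phase retrieval system can improve. Every specimen can be recovered from them in nearly linear time, with relative error at most six times the relative noise level when that level is small. In particular, a bounded number of positions, or of pixels, is enough. With a PSF of far-field type, a bounded number of positions forces the condition number to grow polynomially in $d$.
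\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Phase retrieval} asks for a vector $\x\in\C^d$ given only the moduli of some linear functions of it. In near-field ptychography \cite{Stockmar,Zhang} these functions are generated by just two vectors, a mask $\m\in\C^d$ and a PSF $\p\in\C^d$. We use the discrete model of Iwen, Perlmutter, and Roach \cite{IPR},
\begin{equation}\label{eq:model}
Y_{k,\ell}=\lvert(\p*(S_k\m\circ\x))_\ell\rvert^2+N_{k,\ell},\qquad (k,\ell)\in\mathcal S\subseteq[d]_0\times[d]_0 .
\end{equation}
Here $[d]_0=\{0,\dots,d-1\}$, $S_k$ is a circular shift, $k$ is the scan position, $\ell$ is the detector pixel, and $\mathbf N$ is real noise. We abbreviate \eqref{eq:model} to $\mathbf Y=|\A\x|^2+\mathbf N$, where $\A$ has $D=|\mathcal S|$ rows.

Two very different index sets appear in \cite{IPR}. The recovery theorem there uses a mask supported on $\delta$ points, all $d$ shifts, and $2\delta-1$ pixels. It is proved by choosing a periodic chirp as the PSF, which turns \eqref{eq:model} into a far-field problem. Its error bound grows with $d$ and requires the estimate to have no small entries. Some of the experiments in \cite{IPR} instead use a globally supported mask, a few shifts, and all $d$ pixels. Guarantees for global masks are left open.

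This contrast suggests a question. \emph{Can scan positions and detector pixels be exchanged freely, with their product held at $O(d)$, and how much stability does the exchange cost?} In far-field ptychography such an exchange has been observed experimentally \cite{Edo,Batey}. We show that in NFP it is possible, and that its cost in stability can be made arbitrarily small.

To measure stability, put $\dist(\x,\z)=\min_\phi\|\x-e^{\ii\phi}\z\|_2$ and let $L_{\A}$ and $U_{\A}$ be the best constants such that
\[
L_{\A}\dist(\x,\z)\le\big\||\A\x|-|\A\z|\big\|_2\le U_{\A}\dist(\x,\z)\qquad\text{for all }\x,\z\in\C^d .
\]
The \emph{condition number} is $\beta(\A)=U_{\A}/L_{\A}$. Xia, Xu, and Xu \cite{XXX} proved that every complex matrix with at least two columns, however many rows it has, satisfies
\[
\beta(\A)\ge\beta_0\coloneqq 2/\sqrt{4-\pi}\approx2.159 .
\]
They also proved that dense Gaussian matrices with $O_\varepsilon(d)$ rows come within $\varepsilon$ of $\beta_0$.

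\subsection{Results, Related Work, and Contents}

For $d=MB$ and an integer $Q\le B$, consider the two index sets
\[
\mathcal S_1=[QM]_0\times\{0,M,\dots,d-M\},\qquad \mathcal S_2=\{0,M,\dots,d-M\}\times[QM]_0 .
\]
Both have $Qd$ elements. The first is a short, fine scan read at every $M$th pixel. The second is a scan with step $M$ read by a small contiguous detector. For $M=1$ they have the two shapes used in \cite{IPR}.

\begin{theorem}[Optimally Conditioned NFP Measurements]\label{thm:main}
There is an absolute constant $\nu_0>0$, and for each $\varepsilon\in(0,1)$ there are constants $Q\in\mathbb N$ and $C_\varepsilon,c_\varepsilon>0$, with the following property. Let $d=MB\ge2$ with $B\ge C_\varepsilon\log^4(2d)$, and let $\mathcal S$ be $\mathcal S_1$ or $\mathcal S_2$. With probability at least $1-e^{-c_\varepsilon\sqrt B}$, the PSF and mask constructed in Section~\ref{sec:pair} satisfy both statements below.
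\begin{enumerate}
\item[(i)] $\beta(\A)\le\beta_0+\varepsilon$.
\item[(ii)] Let $\x\ne\mathbf 0$ and $\mathbf N$ be arbitrary, subject to $\nu\coloneqq\|\mathbf N\|_1/\|\mathbf Y-\mathbf N\|_1\le\nu_0$. With probability at least $1-1/d$ over its starting vector, Algorithm~\ref{alg} with $\tau$ iterations returns $\x_{\rm est}$ such that
\[
\min_{\phi\in[0,2\pi)}\|\x_{\rm est}-e^{\ii\phi}\x\|_2\le(6\nu+0.995^\tau)\,\|\x\|_2 .
\]
It uses $O(Qd\log d\,(\log d+\tau))$ operations.
\end{enumerate}
\end{theorem}

Here $\|\cdot\|_1$ is the entrywise norm. One pair $(\p,\m)$ serves all specimens, including those with zeros or gaps. The noise term is optimal up to a constant, since noise of level $\nu$ can turn the data of $\x$ into those of $\sqrt{1+\nu}\,\x$. The two index sets together cover the whole trade-off.

\begin{corollary}\label{cor}
Let $d$ be a power of two that is sufficiently large in terms of $\varepsilon$. If $K,L\le d$ and $KL\ge2Qd$, then (i) and (ii) hold for an NFP system with at most $K$ scan positions and at most $L$ pixels.
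\end{corollary}

\begin{proof}
Suppose $K\le L$, and let $M$ be the least power of two with $M\ge d/L$. Then $B=d/M\le L$ and $QM\le 2Qd/L\le K$. Since $L^2\ge2Qd$, we also have $M\le\sqrt{2d}$, so Theorem~\ref{thm:main} applies to $\mathcal S_1$. If $K>L$, argue in the same way with $\mathcal S_2$.
\end{proof}

The closest guarantees for Fourier-type measurements concern coded diffraction patterns, where the masks are chosen separately. There $O(\log d)$ masks determine every signal \cite{BCM}. Improving on \cite{GKK}, Huang and Li \cite{HL} showed that PhaseLift recovers a fixed signal from $O(\log d)$ random masks. Cai, Jin, Wu, and Xia \cite{CJWX} added stability for a fixed signal, within a factor $\log^2d$ of the Gaussian rate. The guarantee of \cite{QZEW} for random convolutions also concerns a fixed signal and has logarithmic oversampling. Cascades of diffusers and lenses imitate Gaussian matrices numerically \cite{HMTUD}. We know of no published theorem that attains $\beta_0+\varepsilon$ with $O(d)$ Fourier-type measurements, even when the masks need not be shifts of one another.

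We prove Theorem~\ref{thm:main} by showing that the entries of $\A\x$ have a nearly Gaussian empirical distribution for every $\x$. Cherapanamjeri and Nelson \cite{CN} proved a statement of this kind for a stack of $O(\log^5d)$ independent randomized Hadamard transforms. In NFP, however, a new scan position brings no new randomness. Our whole system contains just $d$ random phases, whatever the value of $Q$, so we cannot buy a union bound over $\C^d$ by increasing $Q$. Instead we use the randomness only for \emph{thin} specimens, which occupy a small fraction of the field of view. The mask is built so that shifting it multiplies different regions of the specimen by nearly independent phases. Averaged over the scan, an arbitrary specimen then behaves like a random thin sample of itself.

Section~\ref{sec:prelim} lists the results we quote. Section~\ref{sec:pair} gives the construction and the algorithm, and Section~\ref{sec:analysis} proves Theorem~\ref{thm:main} using two lemmas established in the appendices. Section~\ref{sec:far} shows that PSFs of far-field type cannot be used. Section~\ref{sec:conc} discusses the limits of the result.

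\section{Preliminaries: Prior Results on Stability, Exponential Sums, and Concentration}\label{sec:prelim}

\begin{table}[H]
\centering
\renewcommand\arraystretch{1.25}
\caption{Notation}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$S_k\x$, $\widetilde\x$&$(S_k\x)_n=x_{n+k}$ and $\widetilde x_n=x_{-n}$, with circular indices\\
$*$, $\circ$&Circular convolution and entrywise product\\
$\ee(u)$, $\mathbb T$&$e^{2\pi\ii u}$, and the unit circle\\
$\mathbf F$&The unitary matrix $(B^{-1/2}\ee(-\omega s/B))_{\omega,s\in[B]_0}$\\
$\avg$&Uniform average over the indicated indices\\
$J(u)$&The Bessel function $\E\,e^{\ii\re(u\zeta)}$, with $\zeta$ uniform on $\mathbb T$\\
$\mathcal N(\cU,\rho)$&Least number of closed $\ell_\infty$ balls of radius $\rho$ that cover $\cU$\\
$\mathcal E(\cU)$&$\int_0^\infty\rho\log\mathcal N(\cU,\rho)\,d\rho$\\
$C$&An absolute constant, not necessarily the same at each use\\
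\bottomrule
\end{tabular}
\end{table}

We use three known results. The first reduces the lower Lipschitz bound to orthogonal pairs.

\begin{theorem}[Theorem 1.1 of \cite{AAFG}; see also Section 1.4 of \cite{XXX}]\label{thm:orth}
$L_{\A}$ is the minimum of $\||\A\x|-|\A\z|\|_2$ over orthogonal $\x,\z$ with $\|\x\|_2^2+\|\z\|_2^2=1$.
\end{theorem}

\begin{theorem}[van der Corput; Theorem 2.2 of \cite{GK}]\label{thm:vdc}
If $I$ consists of at most $n$ consecutive integers and $\theta_1,\theta_2\in\mathbb R$ with $\theta_2\ne0$, then
$\big|\sum_{s\in I}\ee(\theta_2s^2+\theta_1s)\big|\le C(n|\theta_2|^{1/2}+|\theta_2|^{-1/2})$.
\end{theorem}

\begin{theorem}[Maurey \cite{Maurey}]\label{thm:maurey}
If $\mathbf g$ is standard Gaussian in $\mathbb R^n$ and $f$ is bounded and continuous, then
$\E\exp\big(\inf_{\y}\{f(\y)+\tfrac14\|\mathbf g-\y\|_2^2\}\big)\cdot\E e^{-f(\mathbf g)}\le1$.
\end{theorem}

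Composing $\ee$ with the normal distribution function gives a $\sqrt{2\pi}$-Lipschitz map that carries the Gaussian law to the uniform law on $\mathbb T$. Hence Theorem~\ref{thm:maurey} and Jensen's inequality give, for $\bz$ uniform on $\mathbb T^n$ and continuous $f:\mathbb T^n\to\mathbb R$,
\begin{equation}\label{eq:tau}
\E\exp\Big(\min_{\bz'\in\mathbb T^n}\Big\{f(\bz')+\frac{\|\bz-\bz'\|_2^2}{8\pi}\Big\}\Big)\le e^{\E f(\bz)} .
\end{equation}

\section{Gaussian from Near: A PSF and Mask Pair that Imitates a Gaussian Matrix}\label{sec:pair}

The following property is the goal of our construction.

\begin{definition}
A matrix $\A\in\C^{D\times d}$ is \emph{$\eta$-Gaussian} if $\avg_i|(\A\x)_i|^2\le(1+\eta)^2\|\x\|_2^2$ for all $\x$, and
\[
\Big|\avg_i e^{\ii\re(\A\x)_i}-e^{-\|\x\|_2^2/4}\Big|\le\eta\qquad\text{whenever }\|\x\|_2\le1/\eta .
\]
\end{definition}

It is enough to treat $\mathcal S_1$. Indeed, we have the reciprocity relation
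\begin{equation}\label{eq:recip}
(\p*(S_k\m\circ\x))_\ell=\sum_np_{\ell-n}m_{n+k}x_n=(\m*(S_\ell\p\circ\widetilde\x))_k .
\end{equation}
For $\mathcal S_2$ we therefore exchange the PSF and the mask defined below. This only permutes the rows and columns of $\A$.

The construction depends on integers $t,r,q\ge2$, which will be chosen in this order. Set
\[
T=2t,\qquad W=Tq^T,\qquad H=W^{T+1},\qquad P=qH,\qquad Q=q^2rP,
\]
and assume $B\ge Q$. For $j\in[q]_0$ let $I_j=\{s\in[B]_0:\lfloor qs/B\rfloor=j\}$ and $g_j=\sum_{l=0}^{T-1}j^lW^l$, with $0^0=1$. For $a\in[r]_0$ define $\bmu^{(a)}\in\mathbb T^B$ by
\[
\mu^{(a)}_s=\ee\Big(\frac{(\lfloor s/P\rfloor+a)^3}{B}+\frac{g_js}{H}\Big),\qquad s\in I_j,
\]
and write $\bmu=\bmu^{(0)}$. This is a stepped version of Alltop's cubic phase \cite{Alltop}, with a different prism on each region $I_j$. Let $\chi_b=\ee(b(b+M)/(2M))$ be a Chu-type chirp \cite{Chu}. It is $M$-periodic and satisfies $\chi_{b+k}=\chi_b\chi_k\ee(bk/M)$. Finally, let $\bz$ be uniform on $\mathbb T^{B\times M}$. Our mask and PSF are
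\begin{equation}\label{eq:pair}
m_{Ms+b}=\chi_b\,\mu_s,\qquad p_{Ms-b}=\frac1{\sqrt B}\sum_{\omega\in[B]_0}\zeta_{\omega,b}\,\ee(\omega s/B),\qquad s\in[B]_0,\ b\in[M]_0 .
\end{equation}

\begin{theorem}\label{thm:gauss}
For each $\eta\in(0,1)$ there are $t,r,q$ and $C_\eta,c_\eta>0$, depending only on $\eta$, such that the following holds. If $B\ge C_\eta\log^4(2d)$, then the matrix $\A$ given by \eqref{eq:pair} and $\mathcal S_1$ is $\eta$-Gaussian with probability at least $1-e^{-c_\eta\sqrt B}$.
\end{theorem}

This section contains the deterministic part of the proof. We identify $\x$ with the $B\times M$ array $x_{s,b}=x_{Ms+b}$, and let $B\times B$ matrices, including shifts, act on each column. Norms of arrays are entrywise. The \emph{piece} $\x_j$ agrees with $\x$ on the rows in $I_j$ and is zero elsewhere. Put
\[
\bV_\kappa=\mathbf F\diag(S_\kappa\bmu),\qquad \bU_a=\mathbf F\diag(\bmu^{(a)}),\qquad \xi_j(h)=\ee(g_jh/H).
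\]
Averages over $\kappa$, $a$, and $h$ always run over $[Q]_0$, $[r]_0$, and $[H]_0$. Define $d\times d$ matrices
\[
\Psi_{(\lambda,k),(\omega,b)}=\ee(\omega\lambda/B)\chi_{b+k},\qquad \Psi'_{(\lambda,k),(\omega,b)}=\Psi_{(\lambda,k),(\omega,b)}\mathbbm 1_{b+k\ge M},
\]
where $\lambda,\omega\in[B]_0$ and $k,b\in[M]_0$. The entries of $\Psi$ have modulus one, and $\Psi/\sqrt d$ is unitary. Consequently
\[
G(\y)\coloneqq\avg_ie^{\ii\re(\Psi\y)_i}
\]
is bounded by $1$ and is $1$-Lipschitz on $\C^d$. The next lemma expresses the measurements through
\begin{equation}\label{eq:calG}
\mathcal G(\x)\coloneqq\avg_{a,h}G\Big(\bz\circ\bU_a\sum_j\xi_j(h)\x_j\Big).
\end{equation}

\begin{lemma}\label{lem:rewrite}
For every $\bz$, the matrices $\A$ and $\A^*$ can be applied in $O(Qd\log d)$ operations. For every $\x$ we have $\avg_i|(\A\x)_i|^2\le(1+Cq^{-1/2})^2\|\x\|_2^2$ and
\[
\Big|\avg_ie^{\ii\re(\A\x)_i}-\avg_\kappa\mathcal G(S_{-\kappa}\x)\Big|\le C(1+\|\x\|_2)\,q^{-1/2}.
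\]
\end{lemma}

\begin{proof}
For $k\in[M]_0$, the entry of $S_{M\kappa+k}\m$ at $Ms+b$ is $\chi_{b+k}\mu_{s+\kappa}$ if $b+k<M$, and $\chi_{b+k}\mu_{s+\kappa+1}$ otherwise. Substituting \eqref{eq:pair} into \eqref{eq:recip}, we find that for fixed $\kappa$ the entries of $\A\x$ with indices $(M\kappa+k,M\lambda)$ form the vector
\begin{equation}\label{eq:block}
\Psi(\bz\circ\bV_\kappa\x)+\Psi'\big(\bz\circ(\bV_{\kappa+1}-\bV_\kappa)\x\big).
\end{equation}
Both $\Psi$ and $\Psi'$ are Kronecker products of a Fourier matrix and a Hankel matrix, which gives the operation count. The norm of a Hankel matrix is at most the supremum of its symbol, so Theorem~\ref{thm:vdc} gives
\[
\|\Psi'\|\le\sqrt B\,\sup_\theta\Big|\sum_{b=M}^{2M-2}\chi_b\ee(b\theta)\Big|\le C\sqrt d .
\]

Call $s\in I_j$ \emph{good} if $(s\bmod P)<P-H$ and the integer $s+rP$ also lies in $I_j$. Call it \emph{bad} otherwise. A cyclic interval of length $Q$ in $[B]_0$ is a union of at most two ordinary intervals. It therefore contains at most $H(Q/P+2)+qrP\le3Q/q$ bad points. Since $H$ divides $P$,
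\begin{equation}\label{eq:shift}
\mu_{s+aP+h}=\xi_j(h)\,\mu^{(a)}_s\qquad\text{for good }s\in I_j,\ a\in[r]_0,\ h\in[H]_0 .
\end{equation}
Because $g_j<W^T\le H/q$, this shows that $|\mu_{s+1}-\mu_s|\le2\pi/q$ at good points. Hence
\[
\avg_\kappa\|(\bV_{\kappa+1}-\bV_\kappa)\x\|_2^2=\sum_{s,b}|x_{s,b}|^2\avg_\kappa|\mu_{s+\kappa+1}-\mu_{s+\kappa}|^2\le C\|\x\|_2^2/q .
\]
Over all $Qd$ measurements, the first term of \eqref{eq:block} thus has root mean square $\|\x\|_2$, and the second at most $Cq^{-1/2}\|\x\|_2$. This proves the norm bound. It also shows that $\avg_ie^{\ii\re(\A\x)_i}$ is within $Cq^{-1/2}\|\x\|_2$ of $\avg_\kappa G(\bz\circ\bV_\kappa\x)$.

Fix $a$ and $h$. Replacing $\kappa$ by $\kappa+aP+h$ changes the last average by at most $2rP/Q=2/q^2$. The arrays $\bV_{\kappa+aP+h}\x$ and $\bV_{aP+h}S_{-\kappa}\x$ differ by the modulation $\ee(\omega\kappa/B)$. This modulation only permutes the output of $\Psi$, so it does not affect $G$. Write $\x'=S_{-\kappa}\x$. By \eqref{eq:shift}, the distance from $\bV_{aP+h}\x'$ to $\bU_a\sum_j\xi_j(h)\x'_j$ is at most twice the norm of $\x'$ on the bad rows. The square of that norm has average at most $3\|\x\|_2^2/q$ over $\kappa$. Averaging over $a$ and $h$ completes the proof.
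\end{proof}

The prisms and the cubic phase serve separate purposes, which we record next.

\begin{lemma}\label{lem:mask}
\textup{(a)} If $\mathbf n\in\mathbb Z^q$ and $0<\|\mathbf n\|_1\le T$, then $\avg_h\prod_j\xi_j(h)^{n_j}=0$.

\textup{(b)} If $E$ is a union of regions $I_j$ and $a\ne a'$, then every entry of $\bU_a\diag(\mathbbm 1_E)\bU_{a'}^*$ has modulus at most $\Lambda/\sqrt B$, where $\Lambda=CqP\sqrt r\ge1$.
\end{lemma}

\begin{proof}
(a) The average vanishes unless $H$ divides $\sum_jn_jg_j=\sum_{l<T}W^l\sum_jn_jj^l$. Each inner sum has modulus less than $W$. Reducing modulo $W,W^2,\dots,W^T$ in turn, divisibility would force all $T$ inner sums to vanish. Since $\mathbf n$ has at most $T$ nonzero entries, the Vandermonde determinant would then give $\mathbf n=\mathbf 0$.

(b) Each entry has the form
\[
\frac1B\sum_{s\in E}\ee\Big(\frac{(\lfloor s/P\rfloor+a)^3-(\lfloor s/P\rfloor+a')^3}{B}+\theta s\Big).
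\]
Split the sum by region and by the residue of $s$ modulo $P$. This gives at most $qP$ quadratic sums in $\lfloor s/P\rfloor$, each with leading coefficient $3(a-a')/B$ and at most $B$ terms. Theorem~\ref{thm:vdc} bounds each by $C\sqrt{rB}$.
\end{proof}

For recovery we combine a spectral initializer with bounded weights, as in \cite{LL}, with subgradient descent on the $\ell_1$ loss, as in \cite{DR,DDMP}. Both methods are known. What we need to show is that they succeed for every $\eta$-Gaussian matrix with small $\eta$.

\begin{algorithm}[H]
\caption{NFP Subgradient Recovery}\label{alg}
\begin{algorithmic}
\Require PSF $\p$, mask $\m$, the $D$ measurements $\mathbf Y$, and an iteration count $\tau$.
\Ensure An estimate $\x_{\rm est}$ of $\x$ up to a global phase.
\State 1) Set $\bar y=\avg_iY_i$ and $\y=\mathbf Y/\bar y$.
\State 2) Let $\mathbf Z=D^{-1}\A^*\diag(f(y_i))\A$, where $f(u)=1-e^{-\max(u,0)}$. Starting from a uniformly random unit vector, run $\lceil4\log d\rceil+30$ power iterations with $\mathbf Z$ to obtain a unit vector $\z_0$.
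\State 3) For $j\in[\tau]_0$, set $\z_{j+1}=\z_j-\dfrac{0.995^j}{80D}\,\A^*\big(\sgn(|\A\z_j|^2-\y)\circ\A\z_j\big)$.
\State 4) Return $\x_{\rm est}=\sqrt{\bar y}\,\z_\tau$.
\end{algorithmic}
\end{algorithm}

\section{Error Analysis for the Measurements and for Algorithm~\ref{alg}}\label{sec:analysis}

\subsection{Thin Specimens}

Random phases are least effective on peaked vectors, and a thin specimen can have a peaked Fourier transform. The next lemma says that for most $a$ this transform is nevertheless close to a set of small entropy. It is essential that the entropy bound has no factor $\log B$ and depends only logarithmically on $\Lambda$. The proof is in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:decomp}
Let $0<\alpha\le1\le\Lambda$ and $|E|\le\alpha B$. Let $\bU_a:\C^E\to\C^B$, $a\in[r]_0$, be isometries whose entries have modulus $B^{-1/2}$. Suppose that the entries of $\bU_a\bU_{a'}^*$ have modulus at most $\Lambda B^{-1/2}$ for $a\ne a'$. Then there are subsets $\cU_a$ of the Euclidean unit ball of $\C^B$ such that:
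\begin{enumerate}
\item[(a)] for each $\bv\in\C^E$ with $\|\bv\|_2\le1$ there are $\bu_a\in\cU_a$ with $\avg_a\|\bU_a\bv-\bu_a\|_2^2\le2/\sqrt r$;
\item[(b)] every $\bu\in\cU_a$ has $\|\bu\|_\infty\le\Delta_0\coloneqq2\sqrt{r\Lambda}\,B^{-1/4}$;
\item[(c)] $\mathcal E(\cU_a)\le C\alpha\log^3(2r\Lambda/\alpha)$.
\end{enumerate}
\end{lemma}

On a set of small entropy, one draw of $\bz$ works for all vectors at once. This is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:chain}
For $R\ge1$ and $\eta>0$ there is $c_*=c_*(R,\eta)>0$ with the following property. Suppose that all $\bu\in\cU\subset\C^d$ satisfy $\|\bu\|_2\le R$ and $\|\bu\|_\infty\le\Delta$, where $\Delta>0$, and that $\mathcal E(\cU)+\sigma\Delta^2\le c_*$ for some $\sigma\ge1$. Then, with probability at least $1-e^{-\sigma}$,
\[
\big|G(\bz\circ\bu)-e^{-\|\bu\|_2^2/4}\big|\le\eta\qquad\text{for all }\bu\in\cU .
\]
\end{lemma}

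The quantity $\mathcal E$ is subadditive over Cartesian products and homogeneous of degree two. This allows us to join the $M$ columns of a specimen without a loss that grows with $M$. Define
\[
\varphi(\x)\coloneqq\avg_aG(\bz\circ\bU_a\x).
\]

\begin{lemma}\label{lem:thin}
Given $R\ge1$ and $t$, there is $r$ such that the following holds for all sufficiently large $q$, with $C',c'>0$ depending only on $R,t,r,q$. If $B\ge C'\log^4(2d)$, then with probability at least $1-e^{-c'\sqrt B}$,
\begin{equation}\label{eq:thin}
\big|\varphi(\x)-e^{-\|\x\|_2^2/4}\big|\le t^{-2}
\end{equation}
for every $\x$ that has $\|\x\|_2\le2R$ and at most $t^2$ nonzero pieces.
\end{lemma}

\begin{proof}
Choose $r$ with $14Rr^{-1/4}\le t^{-2}/2$, and let $c_*=c_*(5R,t^{-2}/2)$. Take $q\ge2t^2$. A specimen as in the statement is supported on the rows in a union $E$ of $t^2$ regions, and $|E|\le\alpha B$ with $\alpha=2t^2/q$. By Lemma~\ref{lem:mask}(b), Lemma~\ref{lem:decomp} applies to the restrictions of the $\bU_a$ to $\C^E$. For fixed $t$ and $r$, the number $\Lambda$ is polynomial in $q$. Thus $\mathcal E(\cU_a)=O_{t,r}(q^{-1}\log^3q)$, and for large $q$ we have $20R^2\mathcal E(\cU_a)\le c_*/3$.

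Round the norm of the $b$th column of $\x$ up to the nearest $c_b\in\{2R\,2^{-l}:0\le l\le\lceil\log_2M\rceil\}$. Then
\[
\sum_bc_b^2\le4\|\x\|_2^2+M(2R/M)^2\le20R^2 .
\]
There are at most $(M+1)^{\log_2M+2}$ possible multisets $\{c_b\}$. Given $E$, $a$, and the multiset, let $\cU$ be the union of the products $\prod_bc_b\cU_a$ over all orderings of the multiset. Its elements have Euclidean norm at most $5R$ and supremum norm at most $2R\Delta_0$. Lemma~\ref{lem:decomp}(a), applied to each column divided by $c_b$, gives points $\bu_a$ in the corresponding sets $\cU$ with
\begin{equation}\label{eq:approx}
\avg_a\|\bU_a\x-\bu_a\|_2\le(40R^2/\sqrt r)^{1/2}\le7Rr^{-1/4}.
\end{equation}

To cover $\cU$ at radius $\rho$, first choose the positions of the columns with $c_b\Delta_0>\rho$. Cover each of these columns, and replace the others by zero. This gives
\[
\log\mathcal N(\cU,\rho)\le\sum_b\Big(\log\mathcal N(\cU_a,\rho/c_b)+\mathbbm 1_{\rho<c_b\Delta_0}\log M\Big),
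\]
so that $\mathcal E(\cU)\le20R^2(\mathcal E(\cU_a)+\Delta_0^2\log M)$.

Recall that $\Delta_0^2=4r\Lambda/\sqrt B$. Put $\sigma=2c'\sqrt B$, with $c'$ so small that $\sigma(2R\Delta_0)^2\le c_*/3$. If $C'$ is large, then $B\ge Q$, $\sigma\ge1$, and $20R^2\Delta_0^2\log M\le c_*/3$. Moreover, the number of sets $\cU$ is then at most
\[
2^qr\,(M+1)^{\log_2M+2}\le e^{c'\sqrt B}.
\]
By a union bound, the conclusion of Lemma~\ref{lem:chain} holds for all of them, with error $t^{-2}/2$, with probability at least $1-e^{-c'\sqrt B}$. Both $G$ and $\bu\mapsto e^{-\|\bu\|_2^2/4}$ are $1$-Lipschitz, so \eqref{eq:approx} yields \eqref{eq:thin}.
\end{proof}

\subsection{From Thin Specimens to All Specimens}

The next lemma removes the support restriction without using any further property of $\bz$. Its first step is a moment comparison of the kind used for bounded independence in \cite{KNW}. Its second step is a form of Maurey's sampling method (see \cite{Carl}).

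\begin{lemma}\label{lem:lift}
If $\bz$ satisfies the conclusion of Lemma~\ref{lem:thin}, then
\[
\big|\mathcal G(\x)-e^{-\|\x\|_2^2/4}\big|\le CR^2t^{-1/2}\qquad\text{for every }\x\text{ with }\|\x\|_2\le R .
\]
\end{lemma}

\begin{proof}
Let $j$ range over the nonzero pieces of $\x$, and put $y_j=y_j(a,i)=(\Psi(\bz\circ\bU_a\x_j))_i$. Then $\avg_{a,i}|y_j|^2=\|\x_j\|_2^2$, and
\[
\mathcal G(\x)=\avg_{a,i}\,\avg_h\,\exp\Big(\ii\re\sum_j\xi_j(h)y_j\Big).
\]

\emph{Step 1: independent phases.} Let $\xi_j'$ be independent and uniform on $\mathbb T$. Fix $(a,i)$ and put $v=\sum_j|y_j|^2$. By Lemma~\ref{lem:mask}(a), the variables $\re\sum_j\xi_j(h)y_j$ and $\re\sum_j\xi'_jy_j$ have the same moments up to order $2t$. By Khintchine's inequality, the moment of order $2t$ is at most $(2t)!\,v^t/(2^tt!)$. Taylor's theorem therefore bounds the difference of their characteristic functions at $1$ by
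\[
2\min\{1,(v/2)^t/t!\}\le2\min\{1,(ev/(2t))^t\}\le ev/t .
\]
Averaging over $(a,i)$, we obtain
\begin{equation}\label{eq:step1}
\Big|\mathcal G(\x)-\avg_{a,i}\prod_jJ(|y_j|)\Big|\le eR^2/t .
\end{equation}

\emph{Step 2: a random thin specimen.} Let $\pi_j=\min\{1,t\|\x_j\|_2^2\}$. Let $\delta_j$ be Bernoulli variables with means $\pi_j$, independent of each other and of the $\xi'_j$. Set
\[
\x'=\sum_j\delta_j\xi'_j\pi_j^{-1/2}\x_j .
\]
The expected number of nonzero pieces of $\x'$ is at most $tR^2$. The variable $\|\x'\|_2^2$ has mean $\|\x\|_2^2$ and variance at most $\sum_{\pi_j<1}\|\x_j\|_2^4/\pi_j\le R^2/t$. By the inequalities of Markov and Chebyshev, \eqref{eq:thin} applies to $\x'$ except with probability $2R^2/t$. Since $|\varphi|\le1$, it follows that
\begin{equation}\label{eq:step2}
\big|\E\varphi(\x')-e^{-\|\x\|_2^2/4}\big|\le t^{-2}+4R^2/t+R/(4\sqrt t).
\end{equation}
On the other hand, independence gives the exact formula
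\begin{equation}\label{eq:product}
\E\varphi(\x')=\avg_{a,i}\prod_j\Big(1-\pi_j+\pi_jJ\big(|y_j|/\sqrt{\pi_j}\big)\Big).
\end{equation}

\emph{Step 3: comparing the products.} Let $\psi(u)=J(u)-1+u^2/4$. This function is positive for $u>0$. It is asymptotic to $u^4/64$ at zero and to $u^2/4$ at infinity, so it is comparable to $\min\{u^2,u^4\}$. In particular, $\psi(u)\le C\pi_j\psi(u/\sqrt{\pi_j})$.

All factors in \eqref{eq:step1} and \eqref{eq:product} lie in $[-1,1]$. The $j$th factors agree if $\pi_j=1$. Otherwise they differ by
\[
\big|\psi(|y_j|)-\pi_j\psi(|y_j|/\sqrt{\pi_j})\big|\le C\pi_j\psi(|y_j|/\sqrt{\pi_j}).
\]
In this case $\x_j/\sqrt{\pi_j}$ is a single piece of squared norm $1/t$. Applying \eqref{eq:thin} to it gives
\[
\avg_{a,i}\psi\Big(\frac{|y_j|}{\sqrt{\pi_j}}\Big)=\E\,\varphi\Big(\frac{\xi'_j\x_j}{\sqrt{\pi_j}}\Big)-1+\frac1{4t}\le e^{-1/(4t)}-1+\frac1{4t}+\frac1{t^2}\le\frac2{t^2}.
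\]
The two averaged products therefore differ by at most $Ct^{-2}\sum_j\pi_j\le CR^2/t$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves the lemma.
\end{proof}

\begin{proof}[The Proof of Theorem~\ref{thm:gauss}]
Let $R=1/\eta$, and choose $t$ so that the error in Lemma~\ref{lem:lift} is at most $\eta/2$. Choose $r$ as in Lemma~\ref{lem:thin}. Then choose $q$ large enough for that lemma, and so that $C(1+R)q^{-1/2}\le\eta/2$ in Lemma~\ref{lem:rewrite}. Each $S_{-\kappa}\x$ has the same norm as $\x$, so Lemmas~\ref{lem:rewrite} and~\ref{lem:lift} give both required inequalities on the event of Lemma~\ref{lem:thin}.
\end{proof}

\subsection{Conditioning and Recovery}

It remains to turn the statement about characteristic functions into statements about phase retrieval. We do so through a coupling.

\begin{lemma}\label{lem:couple}
For each $\gamma\in(0,1)$ there is $\eta(\gamma)\in(0,\gamma]$, independent of the dimensions, with the following property. If $\A$ is $\eta(\gamma)$-Gaussian and $\bv,\bw$ are orthonormal, then a uniform row index $i$ can be coupled with independent standard complex Gaussians $X_1,X_2$ so that
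\[
\E|(\A\bv)_i-X_1|^2+\E|(\A\bw)_i-X_2|^2\le\gamma^2 .
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\eta\to0$. Apply the definition to $z_1\bv+z_2\bw$ for fixed $z_1,z_2\in\C$. The characteristic functions of $((\A\bv)_i,(\A\bw)_i)$ converge pointwise to that of $(X_1,X_2)$, so the laws converge weakly. The upper limit of their second moments is at most $2=\E(|X_1|^2+|X_2|^2)$. These two facts imply convergence in the quadratic Wasserstein distance \cite[Definition 6.8 and Theorem 6.9]{Villani}, which is a contradiction.
\end{proof}

For a unit vector $\bu=z_1\bv+z_2\bw$, put $X_{\bu}=z_1X_1+z_2X_2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:intens}
\E\big||(\A\bu)_i|^2-|X_{\bu}|^2\big|\le\gamma(2+\gamma)\le3\gamma .
\end{equation}

\begin{lemma}\label{lem:alg}
There are absolute constants $\gamma_0,\nu_0>0$ such that the error bound in Theorem~\ref{thm:main}(ii) holds for every $\eta(\gamma)$-Gaussian matrix with $\gamma\le\gamma_0$.
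\end{lemma}

\begin{proof}
We take $\gamma_0,\nu_0\le1/100$, and decrease them as needed. By \eqref{eq:intens}, $\bar y=(1+O(\gamma+\nu))\|\x\|_2^2$. After rescaling we may assume that $\bar y=1$. Then $\|\x\|_2=1+O(\gamma+\nu)\in[0.99,1.01]$, and $\nu'\coloneqq\avg_i|N_i|\le1.1\nu$.

\emph{Initialization.} Let $\bv=\x/\|\x\|_2$, let $\bu$ be any unit vector, and use the coupling on a plane that contains both. We have $\E|y_i-|X_{\bv}|^2|\le C(\gamma+\nu)$. The function $f$ is $1$-Lipschitz with values in $[0,1]$, so also $\E|f(y_i)-f(|X_{\bv}|^2)|^2\le C(\gamma+\nu)$. By \eqref{eq:intens} and the Cauchy--Schwarz inequality, $\bu^*\mathbf Z\bu$ is within $C\sqrt{\gamma+\nu}$ of
\[
\E f(|X_{\bv}|^2)|X_{\bu}|^2=\tfrac12+\tfrac14|\langle\bu,\bv\rangle|^2 .
\]
Hence $\|\mathbf Z-\frac12\mathbf I-\frac14\bv\bv^*\|\le C\sqrt{\gamma+\nu}$. For small $\gamma_0,\nu_0$, the leading unit eigenvector of $\mathbf Z$ is within $1/20$ of $\x$ up to phase, and all other eigenvalues lie between $0$ and $3/4$ times the leading one. The starting vector has inner product of modulus at least $1/d$ with this eigenvector with probability $(1-d^{-2})^{d-1}\ge1-1/d$. In that event the power iterations reduce the tangent of the angle between them to at most $(3/4)^{30}$. Thus $\dist(\z_0,\x)\le1/10$.

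\emph{One step.} Suppose $\Delta\coloneqq\dist(\z,\x)\le1/5$, and choose the phase of $\x$ so that $\langle\z,\x\rangle\ge0$. Write $\z\z^*-\x\x^*=\lambda_1\bv_1\bv_1^*-\lambda_2\bv_2\bv_2^*$ with orthonormal $\bv_1,\bv_2$ and $\lambda_1,\lambda_2\ge0$. Then $\lambda_1+\lambda_2=\Delta\|\z+\x\|_2\ge1.78\Delta$. For $\Delta>0$, since $|X_1|^2$ and $|X_2|^2$ are independent exponential variables,
\[
\E\big|\lambda_1|X_1|^2-\lambda_2|X_2|^2\big|=\frac{\lambda_1^2+\lambda_2^2}{\lambda_1+\lambda_2}\ge\frac{\lambda_1+\lambda_2}2 .
\]
So \eqref{eq:intens} gives $\avg_i\big||(\A\z)_i|^2-|(\A\x)_i|^2\big|\ge\frac34\Delta$. Let $\mathbf R=D^{-1}\A^*\diag(\sgn(|\A\z|^2-\y))\A$. Then $\|\mathbf R\|\le1.1$, $\|\mathbf R\z\|_2^2\le2$, and
\[
\z^*\mathbf R\z-\x^*\mathbf R\x\ge\avg_i\big||(\A\z)_i|^2-y_i\big|-\nu'\ge\tfrac34\Delta-2\nu' .
\]
The left side equals $2\re\langle\mathbf R\z,\z-\x\rangle-(\z-\x)^*\mathbf R(\z-\x)$. It follows that $2\re\langle\mathbf R\z,\z-\x\rangle\ge\Delta/2-2\nu'$. For any $\varrho>0$ we therefore have
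\begin{equation}\label{eq:onestep}
\dist\Big(\z-\frac\varrho8\mathbf R\z,\ \x\Big)^2\le\Delta^2-\frac{\varrho}{16}(\Delta-4\nu')+\frac{\varrho^2}{32}.
\end{equation}

\emph{Iteration.} The right side of \eqref{eq:onestep} is convex in $\Delta$. At $\Delta=0$ it equals $\varrho\nu'/4+\varrho^2/32$. At $\Delta=\varrho+5\nu'$ it equals $(\varrho+5\nu')^2-\varrho^2/32-\varrho\nu'/16$. Both values are at most $(0.995\varrho+5\nu')^2$. Taking $\varrho=0.995^j/10$, we obtain by induction
\[
\dist(\z_j,\x)\le0.995^j/10+5\nu'\le1/5 .
\]
At $j=\tau$ the middle expression is at most $(0.995^\tau+6\nu)\|\x\|_2$.
\end{proof}

We can now prove the main result.

\begin{proof}[The Proof of Theorem~\ref{thm:main}]
Choose $\gamma\le\gamma_0$ with $(1+\gamma)/(\beta_0^{-1}-\gamma)\le\beta_0+\varepsilon$. By Theorem~\ref{thm:gauss} and \eqref{eq:recip}, for either index set $\A$ is $\eta(\gamma)$-Gaussian with the stated probability. Lemmas~\ref{lem:rewrite} and~\ref{lem:alg} then give (ii).

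For (i), note that $U_{\A}\le\|\A\|\le(1+\gamma)\sqrt D$. Let $\x\perp\z$ with $\|\x\|_2^2+\|\z\|_2^2=1$. Since $\E|X_1|=\sqrt\pi/2$,
\[
\E\big(\|\x\|_2|X_1|-\|\z\|_2|X_2|\big)^2=1-\frac\pi2\|\x\|_2\|\z\|_2\ge1-\frac\pi4=\beta_0^{-2}.
\]
Lemma~\ref{lem:couple} and the triangle inequality in $L^2$ give $\||\A\x|-|\A\z|\|_2\ge(\beta_0^{-1}-\gamma)\sqrt D$. By Theorem~\ref{thm:orth}, the same lower bound holds for $L_{\A}$.
\end{proof}

\section{An Obstruction: Point Spread Functions of Far-Field Type}\label{sec:far}

The chirp PSF of \cite{IPR} has constant modulus and is periodic. Either property obstructs the case $M=1$ of Theorem~\ref{thm:main}, whatever the mask. The proof tests against coordinate vectors, as does the lower bound for random masks in \cite{GKK}.

\begin{theorem}\label{thm:lower}
Let $\m$ be arbitrary. Suppose that either \textup{(a)} $|p_n|$ is constant and $\mathcal S$ uses at most $K$ scan positions, or \textup{(b)} $\p$ has period $K$, where $K$ divides $d$, and $\mathcal S$ is arbitrary. Then
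\[
\beta(\A)\ge(d^{1/K}-1)/\sqrt2 .
\]
\end{theorem}

\begin{proof}
In case (a), the $n$th coordinate vector gives the amplitudes $|p_0||m_{n+k}|$, which do not depend on $\ell$. In case (b), the plane wave $x_n=d^{-1/2}\ee(\omega n/d)$ gives the amplitudes $|(\p*(\m\circ\x))_{k+\ell}|$, which depend on $(k,\ell)$ only through $k+\ell$ modulo $K$. In both cases $\x\mapsto|\A\x|$ maps an orthonormal basis into a real subspace of dimension at most $K$. We may assume $L_{\A}>0$. The $d$ images have norm at most $U_{\A}$ and mutual distances at least $\sqrt2L_{\A}$. Comparing volumes gives $d\le(1+\sqrt2\beta(\A))^K$.
\end{proof}

The argument for (a) applies equally to $K$ far-field diffraction patterns with arbitrary masks. A bounded condition number therefore requires $\Omega(\log d)$ patterns in the far field, whereas a bounded number suffices in the model \eqref{eq:model}.

\section{Conclusions and Future Work}\label{sec:conc}

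With one PSF and one globally supported mask, $O(d)$ near-field measurements can be conditioned almost as well as any phaseless measurements, and can be inverted in nearly linear time. The measurements may be divided between scan positions and pixels in any proportion allowed by Corollary~\ref{cor}.

Our constants are very large, and Lemma~\ref{lem:couple} does not make them explicit. The construction is therefore not meant for practical values of $d$, and we report no simulations. It would be useful to know whether $Q$ can be polynomial in $1/\varepsilon$, and whether a mask with independent random phases works. Our PSF is also designed, so the theorem does not cover free-space propagation or the low-pass filters of \cite{Zhang,IPR}. Finally, for $M>1$ one of the two factors of $\mathcal S$ is an arithmetic progression rather than an interval. The case $\mathcal S=[K]_0\times[L]_0$ with $K$ and $L$ both of order $\sqrt d$ remains open.

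\appendix
\section{Technical Lemmas on Covering Numbers}\label{app:A}

The following estimate is due to Carl \cite{Carl} and rests on Maurey's sampling method. We include a proof because the form of the logarithm matters.

\begin{lemma}\label{lem:carl}
Let $\mathcal V$ be the absolutely convex hull of $\bv_1,\dots,\bv_n\in\C^B$, where $n\ge B$ and $\|\bv_j\|_\infty\le1$. Then $\log\mathcal N(\mathcal V,\rho)\le C\rho^{-2}\log^2(e+n\rho^2)$ for all $\rho>0$.
\end{lemma}

\begin{proof}
We may assume $\rho<1$. Let $k=\lceil32\rho^{-2}\log(e+n\rho^2)\rceil$. Each $\bv\in\mathcal V$ is the mean of a random vector with values among the $4n$ vectors $\pm2\bv_j,\pm2\ii\bv_j$. Let $\bv'$ be the average of $k$ independent copies, and round $(\bv-\bv')/\rho$ to a nearest point $\z\in\mathbb Z^{2B}$. For each real coordinate and each integer $l\ge1$, Hoeffding's inequality gives
\[
\mathbb P(|z_i|\ge l)\le2e^{-k\rho^2(l-1/2)^2/8}\le2(e+n\rho^2)^{-l}.
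\]
Thus $\E\|\z\|_1\le8B/(e+n\rho^2)\le k$, and some outcome has $\|\z\|_1\le k$. There are at most $\binom{4n+k}{k}$ possibilities for each of $\bv'$ and such a $\z$, and $\|\bv-\bv'-\rho\z\|_\infty\le\rho$. Hence $\log\mathcal N(\mathcal V,\rho)\le2k\log(e(1+4n/k))$, and $n/k\le n\rho^2$.
\end{proof}

Mutually incoherent bases were used to spread vectors by Indyk \cite{Indyk}. The sets $\mathcal C_a$ below are, up to scaling and equivalence, unit balls of real interpolation spaces \cite{BL}. We need no results from either source.

\begin{proof}[The Proof of Lemma~\ref{lem:decomp}]
Polars are taken in $\C^E$ with respect to $\re\langle\cdot,\cdot\rangle$. Define the compact convex sets
\[
\mathcal D_a=\{\bv:\|\bU_a\bv\|_\infty\le1\},\qquad
\mathcal W_a=\operatorname{conv}\bigcup_{a'\ne a}\mathcal D_{a'}^\circ,\qquad
\mathcal C_a=\bigcap_{\lambda>0}\Big(\lambda\mathcal D_a+\frac r\lambda\mathcal W_a\Big),
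\]
and let $\cU_a=\{\bU_a\bv:\bv\in\mathcal C_a,\ \|\bv\|_2\le1\}$.

(a) Let $f_a$ and $h_a$ be the support functions of $\mathcal D_a$ and $\mathcal W_a$, so that $h_a(\bw)=\max_{a'\ne a}\|\bU_{a'}\bw\|_\infty$. For $a\ne a'$ we have $|\langle\bw,\bw'\rangle|\le f_a(\bw)\|\bU_a\bw'\|_\infty\le f_a(\bw)h_{a'}(\bw')$. Multiplying by the symmetric inequality gives
\[
|\langle\bw,\bw'\rangle|^2\le f_a(\bw)h_a(\bw)\cdot f_{a'}(\bw')h_{a'}(\bw').
\]
On the polar of $\lambda\mathcal D_a+(r/\lambda)\mathcal W_a$ we have $\lambda f_a+(r/\lambda)h_a\le1$, and so $f_ah_a\le1/(4r)$. The set $\mathcal C_a^\circ$ is the closed convex hull of the union of these polars. Therefore
\begin{equation}\label{eq:polar}
|\langle\bw,\bw'\rangle|\le\frac1{4r}\qquad\text{for }\bw\in\mathcal C_a^\circ,\ \bw'\in\mathcal C_{a'}^\circ,\ a\ne a' .
\end{equation}

Given $\|\bv\|_2\le1$, let $\bv_a$ be the nearest point of $\mathcal C_a$ to $\bv$, and let $\bw_a=\bv-\bv_a$. The functional $\re\langle\bw_a,\cdot\rangle$ attains its maximum over $\mathcal C_a$ at $\bv_a$. This maximum is nonnegative, because $\mathbf 0\in\mathcal C_a$. Expanding $\|\bv_a+\bw_a\|_2^2\le1$ shows that the maximum is at most $1$ and that $\|\bv_a\|_2\le1$. Hence $\bw_a\in\mathcal C_a^\circ$ and $\bu_a\coloneqq\bU_a\bv_a\in\cU_a$. With $\Sigma=\sum_a\|\bw_a\|_2^2$, inequality \eqref{eq:polar} gives
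\[
\Sigma\le\re\Big\langle\bv,\sum_a\bw_a\Big\rangle\le\Big\|\sum_a\bw_a\Big\|_2\le\sqrt{\Sigma+r/4}.
\]
So $\Sigma\le1+\sqrt r/2$, which proves (a).

(b) The set $\mathcal D_{a'}^\circ$ is the image of the $\ell_1$ unit ball under $\bU_{a'}^*$. Thus $\bU_a\mathcal W_a$ is the absolutely convex hull of $(r-1)B$ vectors whose entries have modulus at most $\Lambda/\sqrt B$. For every $\lambda>0$, each $\bu\in\cU_a$ is within $\lambda$ of $(r/\lambda)\bU_a\mathcal W_a$ in the supremum norm. Hence $\|\bu\|_\infty\le\lambda+r\Lambda/(\lambda\sqrt B)$, and minimizing over $\lambda$ proves (b).

(c) Put $n(u)=B^{-1}\log\mathcal N(\cU_a,u/\sqrt B)$, so that $\mathcal E(\cU_a)=\int_0^\infty u\,n(u)\,du$. We claim that
\[
n(u)\le C\min\Big\{\log\Big(2+\frac1u\Big),\ \frac{\alpha}{u^2}\log^2\Big(e+\frac{u^2}\alpha\Big),\ \frac{(r\Lambda)^2}{u^4}\log^2(e+u^4)\Big\}.
\]
The first bound is the volume estimate for covering the Euclidean unit ball. For the second, a vector in the unit ball of $\C^E$ has $\ell_1$ norm at most $\sqrt{\alpha B}$. So $\cU_a$ lies in the absolutely convex hull of $B$ vectors with entries of modulus at most $\sqrt\alpha$, and Lemma~\ref{lem:carl} applies. For the third, let $\rho=u/\sqrt B$ and take $\lambda=\rho/2$ in the proof of (b). This gives $\mathcal N(\cU_a,\rho)\le\mathcal N(\bU_a\mathcal W_a,\rho^2/(4r))$, and Lemma~\ref{lem:carl} applies again.

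Use the three bounds on $(0,\sqrt\alpha]$, $[\sqrt\alpha,r\Lambda/\sqrt\alpha]$, and $[r\Lambda/\sqrt\alpha,\infty)$, respectively. Each range contributes at most $C\alpha\log^3(2r\Lambda/\alpha)$ to the integral.
\end{proof}

\section{Auxiliary Results on Chaining}\label{app:B}

As in \cite{CN}, we expose the random phases in order of decreasing coefficient size. Adding the deviations at the different scales would lead to the square root of the entropy, which does not add well over our $M$ columns. We instead pass the errors through a quadratic infimum convolution, which leads to $\mathcal E$.

\begin{proof}[The Proof of Lemma~\ref{lem:chain}]
Fix $\gamma\in(0,1/2)$, to be chosen at the end. We take $c_*\le1/4$, so that $\Delta\le1/2$.

\emph{Step 1: disjoint layers.} Let $\rho_k=2^{-k}\Delta$. For $k\ge1$ fix a smallest $\ell_\infty$ cover of $\cU$ of radius $\gamma\rho_k$. For $\bu\in\cU$ let $\bu^{(k)}$ be a center within $\gamma\rho_k$ of $\bu$. Assign coordinate $i$ to the first level $k\ge1$ at which $|u^{(k)}_i|\ge\rho_k$, if there is one. Let $\bv_k$ be the restriction of $\bu^{(k)}$ to the coordinates of level $k$.

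A coordinate of level $k$ satisfies $\rho_k/2\le|u_i|\le3\rho_k$. Hence $\|\bv_k\|_\infty\le4\rho_k$, and $|u_i-(\bv_k)_i|\le2\gamma|u_i|$ on such coordinates. A coordinate not assigned by level $k$ has $|u_i|\le2\rho_k$. Choose $k_*$ with $2\rho_{k_*}\sqrt d\le\gamma$. Put $\bw_k=\bv_1+\dots+\bv_k$ and $\bw=\bw_{k_*}$. Then
\begin{equation}\label{eq:layers}
\|\bu-\bw\|_2\le3\gamma R,\qquad\|\bw\|_2\le2R,\qquad\|\bw\|_\infty\le2\Delta\le1 .
\end{equation}
As $\bu$ varies, $(\bv_1,\dots,\bv_k)$ takes at most $e^{n_k}$ values, where $n_k=\sum_{l=1}^k\log\mathcal N(\cU,\gamma\rho_l)$. Comparing a sum with an integral gives
\begin{equation}\label{eq:entropy}
\sum_k\rho_k^2n_k\le\frac43\sum_l\rho_l^2\log\mathcal N(\cU,\gamma\rho_l)\le C\gamma^{-2}\mathcal E(\cU).
\end{equation}

\emph{Step 2: one layer.} Fix $(\bv_1,\dots,\bv_k)$ and $\omega\in\{\pm1,\pm\ii\}$. Let $\theta_k=\prod_iJ(|(\bw_k)_i|)$. Since $J(u)\ge e^{-u^2}$ on $[0,1]$, we have $e^{-4R^2}\le\theta_k\le1$. Put $f_k=\re(\omega G)/\theta_k$. The entries of $\Psi$ have modulus one, so for every fixed $\y$,
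\begin{equation}\label{eq:mart}
\E f_k(\y+\bz\circ\bv_k)=f_{k-1}(\y).
\end{equation}
Define
\[
\Phi_k=\min\big\{f_k(\y)+\gamma^{-1}\|\y-\bz\circ\bw_k\|_2^2\ :\ \supp(\y)\subseteq\supp(\bw_k)\big\},
\]
so that $\Phi_0=\re\omega$. Condition on the coordinates of $\bz$ outside $\supp(\bv_k)$. This fixes $\Phi_{k-1}$; let $\y$ be a minimizer for it. The supports of $\bw_{k-1}$ and $\bv_k$ are disjoint, so the competitors $\y+\bz'\circ\bv_k$ give
\[
\Phi_k-\Phi_{k-1}\le\min_{\bz'}\big\{f_k(\y+\bz'\circ\bv_k)-f_{k-1}(\y)+16\gamma^{-1}\rho_k^2\|\bz-\bz'\|_2^2\big\},
\]
where $\bz$ and $\bz'$ now range over the torus indexed by $\supp(\bv_k)$. Multiply by $\lambda_k=\gamma/(128\pi\rho_k^2)$ and apply \eqref{eq:tau} and \eqref{eq:mart}. We obtain $\E e^{\lambda_k(\Phi_k-\Phi_{k-1})}\le1$.

\emph{Step 3: all layers.} By Markov's inequality and a union bound,
\[
\Phi_k-\Phi_{k-1}\le(n_k+\sigma+2k)/\lambda_k
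\]
holds for all $k$, all $(\bv_1,\dots,\bv_k)$, and all four $\omega$, except with probability $4\sum_{k\ge1}e^{-\sigma-2k}\le e^{-\sigma}$. On this event, summing over $k$ and using \eqref{eq:entropy} gives $\Phi_{k_*}\le\re\omega+C\gamma^{-3}c_*$. The function $f_{k_*}$ is $e^{4R^2}$-Lipschitz, so $\Phi_{k_*}\ge f_{k_*}(\bz\circ\bw)-\gamma e^{8R^2}/4$. Combining the four choices of $\omega$, we find
\[
|G(\bz\circ\bw)-\theta_{k_*}|\le C\big(\gamma e^{8R^2}+\gamma^{-3}c_*\big).
\]
Next, $|J(u)-e^{-u^2/4}|\le u^4$, so $|\theta_{k_*}-e^{-\|\bw\|_2^2/4}|\le\sum_i|w_i|^4\le16R^2c_*$. Finally, by \eqref{eq:layers}, replacing $\bw$ by $\bu$ costs at most $6\gamma R$. Choosing first $\gamma$ and then $c_*$ small in terms of $R$ and $\eta$ makes the total error at most $\eta$.
\end{proof}

\end{document}
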